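# Short proofs for overlap-hypergraph support measures: one map and two stars

Claude

*Autonomous unpublished manuscript*

**Abstract** A support measure assigns a frequency to a pattern in a database graph, and it is anti-monotonic if enlarging the pattern never raises that frequency. For subgraph isomorphism and vertex-overlap, Wang, Ramon and Fannes proved that their linear programming measure $\mathbf{s}$ is normalized and anti-monotonic. They deduced this from a characterization of the anti-monotonic overlap-hypergraph measures by three operations. We give simpler proofs of both results. The first follows from one transfer of weights, with no hypergraph operations and no linear programming duality. For the harder direction of the characterization, a single construction, whose pattern consists of two stars, replaces three constructions and four types of overlap.

**Keywords** Graph mining · Support measure · Overlap hypergraph · Anti-monotonicity · Tukey map

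## 1 Introduction

To mine frequent patterns in a single large graph, one must first decide how to count occurrences that overlap. Two requirements are customary. The count should be *anti-monotonic*, so that the extensions of an infrequent pattern can be discarded. It should also be *normalized*: if no two occurrences overlap, it should equal their number.

Vanetik et al. (2002) met both requirements with the largest number of pairwise non-overlapping occurrences, which is NP-hard to compute. Calders et al. (2011) met them with a semidefinite program. Wang, Ramon and Fannes (2013), extending Wang and Ramon (2012), showed that a linear program suffices. We refer to their paper as WRF. Its central result has two parts.

- **(A)** The value $\mathbf{s}$ of this linear program is a normalized anti-monotonic support measure (WRF, Theorem 4).
- **(B)** A support measure determined by the overlap hypergraph is anti-monotonic exactly when vertex addition, subset contraction and hyperedge split never decrease it (WRF, Theorems 3 and 5).

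WRF derive (A) from the sufficient condition in (B). For the necessary condition, they design a separate database graph for each operation.

In this paper we prove (A) and (B) from the definitions, with the following simplifications.

- For (A), we move the weight of each occurrence to one smaller occurrence inside it. One inequality completes the proof.
- For sufficiency in (B), we shorten the argument of WRF by treating vertex addition as contraction of the empty set.
- For necessity in (B), we realize an arbitrary *Tukey map* between two hypergraphs by joining their incidence graphs along the map. Each operation gives such a map, so one construction handles all three. This is the principal new step.

The bounding theorem of WRF follows at once. For completeness we also give a short proof of their variance bound for independent vertex properties.

Sections 2 and 3 contain the definitions, and Sect. 4 compares our arguments with earlier ones. Section 5 proves (A), (B) and the bounding theorem. Section 6 treats the variance bound, other classes of graphs and edge-overlap. Section 7 concludes.

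## 2 Preliminaries

### 2.1 Graphs

Graphs are finite and have at least one vertex. Until Sect. 6.2 they are undirected and vertex-labeled. Subgraphs inherit labels and need not be induced, and isomorphisms preserve labels. We write $p\subseteq P$ if $p$ is a subgraph of $P$.

**Definition 1** (*Image*) An *image* of a pattern $P$ in a database graph $D$ is a subgraph of $D$ isomorphic to $P$.

### 2.2 Hypergraphs

**Definition 2** (*Hypergraph*) A *hypergraph* $H$ consists of a finite set $V(H)$ and a nonempty set $E(H)$ of subsets of $V(H)$, the *hyperedges*, whose union is $V(H)$. We allow $V(H)=\emptyset$, in which case $E(H)=\{\emptyset\}$.

**Definition 3** (*Bounded set and reduction*) A set of vertices is *bounded* in $H$ if it is contained in a hyperedge. The *reduction* $\tilde H$ keeps only the inclusion-maximal hyperedges of $H$.

Thus $H$ and $\tilde H$ have the same bounded sets, and adding bounded sets to $E(H)$ does not change $\tilde H$.

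## 3 Support measures

### 3.1 Support and overlap hypergraphs

**Definition 4** (*Support measure*) A *support measure* assigns a number $f(D,P)\ge 0$ to every pair of graphs. It is *anti-monotonic* if $p\subseteq P$ implies $f(D,P)\le f(D,p)$. It is *normalized* if $f(D,P)$ is the number of images of $P$ in $D$ whenever these images are pairwise vertex-disjoint.

**Definition 5** (*Overlap hypergraph*) The vertices of $H_P^D$ are the images of $P$ in $D$. Each $z\in V(D)$ contributes a hyperedge, the set of images containing $z$.

**Definition 6** (*OHSM*) A *hypergraph measure* is a nonnegative function $f$ on hypergraphs such that $f(H)$ depends only on the isomorphism type of $\tilde H$. It induces the *overlap-hypergraph based support measure* (OHSM) $f(D,P)=f(\tilde H_P^D)$.

Definitions 2 and 6 make explicit two conventions that the necessary condition in (B) requires. An OHSM is only evaluated on reduced hypergraphs in which every vertex lies in a hyperedge, so anti-monotonicity cannot constrain values assigned independently to any others.

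**Definition 7** (*The measure $\mathbf{s}$*) Nonnegative weights $(x_v)_{v\in V(H)}$ are *feasible* if $\sum_{v\in e}x_v\le 1$ for all $e\in E(H)$. The largest total weight of a feasible $x$ is $\mathbf{s}(H)$.

Non-maximal hyperedges give redundant constraints, so $\mathbf{s}$ is a hypergraph measure.

### 3.2 Operations on hypergraphs

**Definition 8** (*Operations*) The three operations of WRF are as follows.

- *Vertex addition* (VA) inserts a new vertex into every hyperedge.
- *Subset contraction* (SC) replaces a bounded set $K$ by a new vertex $k$. A hyperedge $e$ becomes $(e\setminus K)\cup\{k\}$ if $K\subseteq e$, and $e\setminus K$ otherwise.
- *Hyperedge split* (HS) replaces one hyperedge $e$ by the sets $e\setminus\{v\}$, $v\in e$. It is allowed whenever the result is a hypergraph in the sense of Definition 2.

Observe that VA is SC with $K=\emptyset$.

## 4 Related work

### 4.1 Proofs by operations

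Characterizing anti-monotonicity by operations is an idea of Vanetik et al. (2006), who worked with overlap graphs. Calders et al. (2011) extended their theorem to other classes of graphs, matching operators and notions of overlap. The only earlier proof of (B) that we know is the one in WRF and its conference version.

We retain three ideas from that work: grouping the images of a pattern by a chosen subimage, adding up weights when images are merged, and representing a hyperedge by a shared database vertex. Our proof of sufficiency is a condensed form of theirs. Our proof of necessity differs in that the construction makes no reference to the operations.

### 4.2 Proofs by covers

Meng and Tu (2017) take the occurrences as hyperedges, and study the minimum vertex cover support together with linear programming relaxations. Meng et al. (2019) give sufficient conditions for designing support measures in that framework. Covers provide the shortest earlier route to (A) that we know. A fractional vertex cover of the images of a subpattern also covers the images of the pattern, and strong duality identifies the minimum weight of a cover with $\mathbf{s}$. Our proof is the primal counterpart of this argument. It needs neither the second linear program nor the duality theorem.

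### 4.3 Tukey morphisms

Maps under which bounded sets have bounded preimages go back to Tukey (1940). Barton et al. (2023) study the corresponding morphisms between finite relations. Monotonicity of covering numbers is a basic fact in that theory. We borrow the notion and show that every such map between finite hypergraphs arises from a pattern and one of its subpatterns.

## 5 The main results

### 5.1 The $\mathbf{s}$ support measure

**Theorem 1** (WRF, Theorem 4) *The support measure $\mathbf{s}$ is normalized and anti-monotonic.*

*Proof* If the images are pairwise vertex-disjoint, the constraints are just $0\le x_g\le 1$, so $\mathbf{s}$ counts the images.

Let $p\subseteq P$. Inside each image $g$ of $P$, choose an image $\varphi(g)$ of $p$. Given optimal weights $x$ for $P$, give each image $h$ of $p$ the weight $y_h=\sum_{g:\,\varphi(g)=h}x_g$. For every $z\in V(D)$,

$$
\sum_{h:\,z\in V(h)}y_h\;=\sum_{g:\,z\in V(\varphi(g))}x_g\;\le\sum_{g:\,z\in V(g)}x_g\;\le\;1 .
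$$

So $y$ is feasible. It has the same total as $x$, whence $\mathbf{s}(D,p)\ge \mathbf{s}(D,P)$. $\square$

### 5.2 Tukey maps

To prove (B), we name the property of $\varphi$ that was just used.

**Definition 9** (*Tukey map*) A map $\varphi:V(H)\to V(H')$ is a *Tukey map* if $\varphi^{-1}(e')$ is bounded in $H$ for every $e'\in E(H')$. We write $H\to H'$ if such a map exists.

The definition is unaffected by reducing $H$ or $H'$. Every fiber $\varphi^{-1}(w)$ of a Tukey map is bounded, because $w$ lies in a hyperedge.

**Lemma 1** *(i) If $p\subseteq P$, then $H_P^D\to H_p^D$. (ii) If $H'$ results from $H$ by VA, SC or HS, then $H\to H'$.*

*Proof* (i) Choose an image $\varphi(g)$ of $p$ inside each image $g$ of $P$. If $\varphi(g)$ contains $z$, so does $g$.

(ii) For SC, and hence VA, send $K$ to $k$ and fix the other vertices. The hyperedge obtained from $e$ has preimage $e$ or $e\setminus K$. For HS, take the identity. $\square$

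### 5.3 Conditions for anti-monotonicity

#### 5.3.1 Sufficient condition

**Theorem 2** (WRF, Theorem 3) *A hypergraph measure $f$ that does not decrease under VA, SC and HS induces an anti-monotonic support measure.*

*Proof* Let $p\subseteq P$, and let $H$ and $H'$ be disjoint copies of $\tilde H_P^D$ and $\tilde H_p^D$. Lemma 1(i) gives a Tukey map $\varphi$ from $H$ to $H'$. It suffices to turn $H$ into $H'$ by the operations.

For each $w\in V(H')$ in turn, contract the fiber $\varphi^{-1}(w)$, empty or not, to a vertex named $w$. The fibers are bounded and disjoint, so each is still bounded when its turn comes. The vertex set is now $V(H')$, and each $e\in E(H)$ has become $\{w:\varphi^{-1}(w)\subseteq e\}$. Since $\varphi$ is a Tukey map,

$$
\text{every hyperedge of } H' \text{ is contained in a current hyperedge.}\tag{1}
$$

As long as some current hyperedge $e$ is not in $E(H')$, split it. A hyperedge of $H'$ contained in $e$ is a proper subset of $e$, so it is contained in some $e\setminus\{v\}$. Thus (1) is preserved, and in particular the split is allowed. The process ends, since each split replaces a set by finitely many smaller ones. At the end all current hyperedges belong to $E(H')$. As $H'$ is reduced, (1) shows that they are all of $E(H')$. $\square$

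#### 5.3.2 Necessary condition

The last assertion of the next theorem is Theorem 5 of WRF.

**Theorem 3** *If a hypergraph measure $f$ induces an anti-monotonic support measure, then $f(H)\le f(H')$ whenever $H\to H'$. In particular, $f$ does not decrease under VA, SC and HS.*

*Proof* Let $\varphi$ be a Tukey map from $H$ to $H'$, where $V=V(H)$ and $W=V(H')$ are disjoint. Let $d$ be an integer with $d\ge |E(H)|$ and $d\ge|E(H')|$. Build $D$ as follows.

1. Take the vertices of $V$ with label $a$ and those of $W$ with label $b$. Join each $v\in V$ to $\varphi(v)$.
2. For each hyperedge of $H$ and each hyperedge of $H'$, add a vertex with label $c$, joined to the elements of that hyperedge.
3. Attach pendant vertices with label $c$ until every $u\in V\cup W$ has exactly $d$ neighbors labeled $c$.

Let $S_u$ be the star formed by $u$ and these $d$ neighbors. For $v\in V$ and $w\in W$, the stars $S_v$ and $S_w$ are disjoint.

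Let $p$ be a star with center labeled $b$ and $d$ leaves labeled $c$. To obtain $P$, add a disjoint star with center labeled $a$ and $d$ leaves labeled $c$, and join the two centers.

A copy of either star must use all $d$ of the $c$-labeled neighbors of its center. Moreover, $\varphi(v)$ is the only $b$-labeled neighbor of $v\in V$. Hence there is exactly one image of $p$ for each $w\in W$, namely $S_w$. There is exactly one image of $P$ for each $v\in V$, namely $S_v\cup S_{\varphi(v)}$ with the edge $\{v,\varphi(v)\}$. There are no other images.

Identify these images with $w$ and $v$. The vertices of $D$ then contribute the following hyperedges.

| Vertex of $D$ | Hyperedge of $H_P^D$ | Hyperedge of $H_p^D$ |
|---|---|---|
| the vertex for $e\in E(H)$ | $e$ | $\emptyset$ |
| the vertex for $e'\in E(H')$ | $\varphi^{-1}(e')$ | $e'$ |
| $v\in V$, or a vertex attached to it in step 3 | $\{v\}$ | $\emptyset$ |
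| $w\in W$, or a vertex attached to it in step 3 | $\varphi^{-1}(w)$ | $\{w\}$ |

The middle column consists of all hyperedges of $H$ and some sets bounded in $H$. The right column consists of all hyperedges of $H'$ and some sets bounded in $H'$. Therefore $\tilde H_P^D=\tilde H$ and $\tilde H_p^D=\tilde H'$, so

$$
f(H)=f(D,P)\le f(D,p)=f(H').
$$

Lemma 1(ii) gives the last assertion. $\square$

Theorems 2 and 3 prove (B). Lemma 1(i) and Theorem 3 also give a criterion that avoids the operations altogether.

**Corollary 1** *A hypergraph measure $f$ induces an anti-monotonic support measure if and only if $H\to H'$ implies $f(H)\le f(H')$.*

### 5.4 Bounding theorem

Let $\mathrm{MIS}(H)$ be the largest size of a vertex set that meets each hyperedge at most once. Let $\mathrm{MSC}(H)$ be the least number of hyperedges covering $V(H)$.

**Theorem 4** (WRF, Theorem 6) *If a hypergraph measure $f$ induces a normalized anti-monotonic support measure, then $\mathrm{MIS}(H)\le f(H)\le \mathrm{MSC}(H)$ for every hypergraph $H$.*

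*Proof* Let $I_k$ have vertices $1,\dots,k$, with the sets of size at most one as hyperedges. Its reduction is the reduced overlap hypergraph of a pattern with exactly $k$ images, all disjoint. So $f(I_k)=k$.

Enumerating a set of $k$ vertices that meets each hyperedge at most once gives $I_k\to H$. If $e_1,\dots,e_m$ cover $V(H)$, then sending each $v$ to an index $i$ with $v\in e_i$ gives $H\to I_m$. By Theorem 3, $k\le f(H)\le m$. $\square$

## 6 Further properties and discussion

Nothing in this section is needed for the proofs above.

### 6.1 The variance of sample estimates

WRF (Theorem 7) interpret $\mathbf{s}$ as an effective sample size when the embeddings are $k$-partite. Their inequality is a weighted form of the variance drop lemma of Madiman and Barron (2007). Wang et al. (2014) prove related exponential bounds. We follow the Cauchy–Schwarz argument of Madiman and Barron, replacing the ANOVA decomposition by the martingale increments familiar from proofs of the Efron–Stein inequality. No partite structure is needed.

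**Theorem 5** *Let the vertices $1,\dots,n$ of a fixed graph $D$ carry independent random properties $X_1,\dots,X_n$. Let $g$ range over the images, or over the embeddings, of a pattern. Let $Y_g$ be a function of the properties of the vertices used by $g$, with mean $\mu$ and variance $\sigma^2<\infty$. Suppose that $x_g\ge 0$, that $\sum_{g\ni i}x_g\le 1$ for each vertex $i$, and that $t=\sum_g x_g>0$. Then*

$$
\mathbb E\Big[\Big(\frac1t\sum_g x_gY_g-\mu\Big)^2\Big]\le\frac{\sigma^2}{t}.
$$

*Proof* For a square-integrable function $Y$ of the properties, put

$$
\Delta_iY=\mathbb E[Y\mid X_1,\dots,X_i]-\mathbb E[Y\mid X_1,\dots,X_{i-1}].
$$

These increments are orthogonal and sum to $Y-\mathbb EY$, so $\operatorname{Var}Y=\sum_i\mathbb E[(\Delta_iY)^2]$. By independence, $\Delta_iY_g=0$ unless $g$ uses $i$. For $Z=\sum_gx_gY_g$, Cauchy–Schwarz and $\sum_{g\ni i}x_g\le1$ give

$$
(\Delta_iZ)^2=\Big(\sum_{g\ni i}x_g\,\Delta_iY_g\Big)^2\le\sum_g x_g(\Delta_iY_g)^2 .
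$$

Taking expectations and summing over $i$ yields $\operatorname{Var}Z\le t\sigma^2$. Since $\mathbb EZ=t\mu$, division by $t^2$ finishes the proof. $\square$

With optimal weights the bound is $\sigma^2/\mathbf{s}$.

### 6.2 Other graphs and edge-overlap

WRF prove necessity for undirected labeled graphs with vertex-overlap, and remark that their results extend to other settings. Small changes to our construction supply the extensions below, in the spirit of the reductions of Calders et al. (2011).

For *edge-overlap*, we consider graphs with at least one edge. The hyperedges in Definition 5 are then contributed by the edges of $D$, and Definition 4 refers to edge-disjoint images.

**Theorem 6** *Theorems 1–4 hold for labeled or unlabeled graphs, undirected or directed (with opposite arcs allowed). In each case they hold for vertex-overlap and, on graphs with at least one edge, for edge-overlap.*

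*Proof* For edge-overlap, let $z$ be an edge in the proofs of Theorem 1 and Lemma 1(i). Apart from this, only the construction in Theorem 3 depends on the setting. We continue to refer to its vertices by their original labels. Take $d\ge3$.

*Unlabeled graphs.* The graph $D$ has no triangle, since equally labeled vertices are nonadjacent and no $c$-vertex has neighbors in both $V$ and $W$. In $D$, $p$ and $P$, give each $b$-vertex $w$ a companion $w'$, adjacent to $w$ and to its $d$ neighbors labeled $c$. Then erase the labels.

Each triangle of $D$ now consists of some $w$, its companion and a $c$-vertex. So the edges $\{w,w'\}$ are the only edges in at least three triangles. An image of $p$ must therefore consist of one such edge and its $d$ triangles. In an image of $P$, the $a$-center is a further neighbor of $w$ or $w'$, hence some $v\in\varphi^{-1}(w)$. Since $v$ has degree $d+1$, all its neighbors are used. The images are thus indexed by $W$ and $V$ as before, and $w'$ contributes the same hyperedges as $w$.

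*Edge-overlap.* In the three unlabeled graphs just obtained, extend each $c$-vertex to a $K_4$ using three new vertices. These are the only copies of $K_4$, and their edges lie in just two triangles. The preceding argument therefore still identifies the images, each of which now includes the $K_4$ at every one of its $c$-vertices.

An edge of such a $K_4$ lies in the same images as its $c$-vertex, so the first two rows of the table still occur. Any other edge contributes a subset of the hyperedge contributed by one of its endpoints. The two reductions are unchanged. For labeled graphs, give all vertices the same label.

*Directed graphs.* In any of these constructions, replace each edge by two opposite arcs. $\square$

## 7 Conclusions

Choosing one subimage in each image gives a Tukey map between overlap hypergraphs, and moving weights along this map proves that $\mathbf{s}$ is anti-monotonic. Conversely, every Tukey map is realized by a pattern made of two stars, with one of the stars as subpattern. This construction gives the necessary condition of WRF for all three operations at once, and their bounding theorem with it. To test a new overlap-hypergraph measure for anti-monotonicity, it is necessary and sufficient to check that it does not decrease along Tukey maps.
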